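# Accurate Analogical Inference Is Additive, Whatever the Rule and the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogical inference makes no error on a Boolean function exactly when the function is affine, and a single analogy remains reliable near affine functions. We prove a converse that assumes nothing about the labels or about the rule that combines them. Let $f$ assign one of $k$ labels to tuples of independent nominal attributes. Suppose that some rule recovers the fourth label of a random analogical proportion from the other three with error $\varepsilon$. We show that $f$ is $C\varepsilon$-close to a function which, once a core of at most $k^C$ attributes is fixed, is a relabeled sum in a finite abelian group. The constant $C$ depends neither on the number of attributes nor on the number of labels. When no small set of attributes is informative, the core is empty and the rule itself is $C\varepsilon$-close to the parallelogram rule of the group. In general, a core of polynomial size cannot be avoided.

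## 1 Introduction

Classifiers based on analogical proportions have been applied to Boolean, nominal and numerical data [Miclet *et al.*, 2008; Bounhas *et al.*, 2017]. They share one mechanism [Stroppa and Yvon, 2005]. To label an item $d$, they find items $a,b,c$ such that $a:b::c:d$, and compute a guess for $f(d)$ from $f(a),f(b),f(c)$. Many rules have been proposed for the last step. They come from Boolean models [Klein, 1982; Miclet and Prade, 2009], from generalized means [Cunha *et al.*, 2026], or from Riemannian geometry [Murena and Hartmann, 2026].

The theory has so far proceeded rule by rule. For the two main Boolean models, the functions on which no error occurs are the affine ones [Couceiro *et al.*, 2017; 2018]. Other Boolean models are treated in [Couceiro and Lehtonen, 2024], and a stringent form of preservation for nominal attributes in [Couceiro *et al.*, 2020]. Couceiro *et al.* [2018] also began the approximate theory, with an error bound of $4\varepsilon$ for functions $\varepsilon$-close to affine. As a statement about random samples, this bound was refuted in [Cunha *et al.*, 2026], but its union bound argument is valid for a single random proportion.

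This leaves the reverse question open. If analogies are usually right, what must the function look like? With symbolic attributes and many classes, the labels carry no algebra, so there is no evident counterpart of an affine function. One might also hope that a better rule, perhaps a learned one, would make analogy reliable on quite different functions.

We answer the question for all rules at once. If any rule has error $\varepsilon$, then

$$f(x)=\psi\Big(\sum_{i\notin J}g_i(x_i),\ x_J\Big)$$

except with probability $C\varepsilon$. The sum is taken in a finite abelian group, $\psi$ is injective in its first argument, and $|J|\le k^C$, where $k$ is the number of labels. For Boolean attributes and uniformly drawn proportions, $C$ is an absolute constant. In particular, the accuracy needed to force this structure does not increase with $k$, even though whole classes may then be much lighter than the set of errors.

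The closest earlier results are of two kinds. Linearity and direct sum tests assume that the group is given [Blum *et al.*, 1993; David *et al.*, 2017; Dinur and Golubev, 2019; Amireddy *et al.*, 2023; Bhangale *et al.*, 2024]. Among them, the diamond test analyzed in [Westover *et al.*, 2024] amounts to analogical inference with two labels and Klein's rule. On the other hand, a theorem of E. Levi, described in [Gowers and Long, 2020], recovers an unknown group from an almost associative Latin square. In our setting neither a group nor a Latin square is given, and no associativity is assumed.

Our proof borrows three ideas. Alternating a hypercontractive gap with an induction on the dimension comes from [Bhattacharyya *et al.*, 2010; David *et al.*, 2017; Westover *et al.*, 2024]. Choosing a scale by pigeonholing entropy is standard; see [Austin, 2018] for a related use. Finally, it is classical that commuting transitive actions give rise to a group, and we need an approximate form of this fact.

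Section 2 fixes the setting. Section 3 introduces a measure of error that does not depend on a rule. Section 4 shows how to extend an approximating sum, one attribute at a time, without accumulating errors. Section 5 constructs the group and a first sum. Section 6 contains the main result, its consequences and a lower bound on the core.

## 2 Analogical Proportions

Items are elements of $X=X_1\times\dots\times X_m$, where each $X_i$ is a finite set in which we fix a value called $0$. For $I\subseteq[m]$, we write $x_I\in X_I$ for the attributes of $x$ in $I$, and $x_{-I}\in X_{-I}$ for the others. The labeling function is $f:X\to L$, with $|L|=k\ge2$.

On a set without structure, the valid proportions are the patterns

$$u:u::v:v\qquad\text{and}\qquad u:v::u:v.$$

On $\{0,1\}$ this is the minimal model of [Miclet and Prade, 2009]. A proportion between items holds when it holds for every attribute.

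Applied to labels, the same patterns give the *nominal rule*. It answers $f(c)$ if $f(a)=f(b)$, answers $f(b)$ if $f(a)=f(c)$, and abstains otherwise. The function $f$ is *analogy preserving* (AP) if this rule is never wrong. By a *total rule* we mean an arbitrary map $\Phi:L^3\to L$.

**Definition 1** *Let $0<\alpha\le1/6$. A law $Q=Q_1\otimes\dots\otimes Q_m$ on proportions is $\alpha$-admissible if each $Q_i$ gives probability at least $\alpha$ to every valid quadruple over $X_i$, and its four marginals are equal to one law $P_i$.*

The uniform law on all proportions is admissible with $\alpha=1/(2q^2-q)$ when all $|X_i|\le q$. Thus $\alpha=1/6$ in the Boolean case.

We fix an $\alpha$-admissible $Q$. Random items, and parts of items, are drawn from $P=\bigotimes_iP_i$. Each value of an attribute has probability at least $\alpha$. We write $\mathrm{dist}(f,g)=\Pr(f(x)\ne g(x))$, and $\mathrm{TV}$ for total variation distance. **Constants in $O(\cdot)$ depend on $\alpha$ only.**

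## 3 A Rule-Free View on Analogical Error

### 3.1 The Error of the Best Rule

For random variables $U,V$, let $e(U\mid V)=\min_\varphi\Pr(U\ne\varphi(V))$. Errors add when predictors are composed. Changing the joint law by $\tau$ in total variation changes $e$ by at most $\tau$, and changing all probabilities by a factor at most $M$ changes $e$ by a factor at most $M$. If $U'$ is a conditionally independent copy of $U$ given $V$, then

$$e(U\mid V)\le\Pr(U\ne U')\le2\,e(U\mid V).\tag{1}$$

**Definition 2** *For $(a,b,c,d)$ drawn from $Q$, let*

$$\mathrm{err}(f)=e\big(f(d)\mid a,\,b,\,f(c)\big).$$

The predictor knows the example pair $(a,b)$ completely, and may be tailored to $f$. Assuming that $\mathrm{err}(f)$ is small is therefore a weak hypothesis.

**Property 1**

1. *Every total rule errs with probability at least $\mathrm{err}(f)$.*
2. *Let $(c',d')$ be a conditionally independent copy of $(c,d)$ given $(a,b,f(c))$. Then $c':d'::c:d$ holds, the nominal rule applies to it, and its error lies between $\mathrm{err}(f)$ and $2\,\mathrm{err}(f)$.*
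3. *$|\mathrm{err}(f)-\mathrm{err}(g)|\le2\,\mathrm{dist}(f,g)$, and $\mathrm{err}(g)=0$ if $g$ is AP.*

**Proof:** A total rule is a particular predictor, which gives 1. If $a_i\ne b_i$, then $(c_i,d_i)=(c'_i,d'_i)=(a_i,b_i)$. Otherwise $c_i=d_i$ and $c'_i=d'_i$. So $c':d'::c:d$ holds. As $f(c')=f(c)$, the nominal rule answers $f(d')$, and 2 follows from (1). In particular, AP functions have error zero. Finally, a predictor for $g$ can be used for $f$, and behaves differently only when the functions differ at $c$ or at $d$. □

Items 2 and 3 give the single-proportion form of the $4\varepsilon$ bound. From now on, $\varepsilon=\mathrm{err}(f)$.

### 3.2 Analogy and Change of Context

Let $n=\lceil2/\alpha\rceil$. A random subset has *density* $p$ if it contains each element independently with probability $p$. A *small cut* is a random set $I\subseteq[m]$ containing each $i$ independently with some probability $p_i\le1/n$. We call the elements of $X_{-I}$ *contexts*.

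**Property 2** *Let $I$ be a small cut, and draw $y\in X_I$ and $z,z'\in X_{-I}$ independently. There are maps $\pi=\pi_{I,z,z'}:L\to L$ such that*

$$f(y,z')=\pi(f(y,z))$$

*except with probability at most $n\varepsilon$.*

**Proof:** Let $Q_i^1$ and $Q_i^2$ be the laws of $(u,u,v,v)$ and $(u,v,u,v)$, for independent $u,v\sim P_i$. Since $p_i+1/n\le\alpha$, we can write

$$Q_i=p_iQ_i^1+(1-p_i)\Big(\tfrac1nQ_i^2+\big(1-\tfrac1n\big)Q_i^3\Big),$$

where $Q_i^3$ is a probability law with marginals $P_i$.

We build items $x^0,\dots,x^n$ and pairs $(a^j,b^j)$, treating attributes independently.

- If $i\in I$, let $x_i^j=y_i$ for all $j$, and draw $a_i^j=b_i^j$ afresh.
- If $i\notin I$, draw $x_i^0\sim P_i$ and a uniform $j_i\in[n]$. For $j=1,\dots,n$, draw $(a_i^j,b_i^j,x_i^{j-1},x_i^j)$ conditionally on its third entry, from $Q_i^2$ if $j=j_i$ and from $Q_i^3$ otherwise.

Each $(a^j,b^j,x^{j-1},x^j)$ has law $Q$. Step $j_i$ forgets the previous value of attribute $i$, so $x^0=(y,z)$ and $x^n=(y,z')$ with independent contexts. Composing $n$ optimal predictors recovers $f(x^n)$ from $f(x^0)$ and the pairs $(a^j,b^j)$, with error at most $n\varepsilon$. Given $(I,z,z')$, these pairs are independent of $y$, so we can fix them at their best values. □

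## 4 Analogy and Sums

### 4.1 Sums over Abelian Groups

A *sum* on $T\subseteq[m]$ is a function $s(x)=\sum_{i\in T}g_i(x_i)$ with values in a finite abelian group $G$. For $B\subseteq T$, its partial sum over $B$ is denoted $s_B$.

**Definition 3** *Let $D(s)=e(f\mid s,x_{-T})$. Let $D^*(s)$ be the minimum of $\Pr(f\ne\psi(s,x_{-T}))$ over maps $\psi$ that are injective in their first argument and may use fresh labels outside $L$.*

Clearly $D(s)\le D^*(s)$.

**Definition 4** *Let $B$ be a random subset of $T$ of density $1/(2n)$. The sum $s$ is $\tau$-mixing if the law of $s_B$ is, on average over $B$, within $\tau$ of uniform in total variation. It is strongly mixing if, with probability at least $1-1/(4n)$ over $B$, every value of $s_B$ has probability between $1/(2|G|)$ and $2/|G|$.*

Adding an independent summand preserves both kinds of closeness to the uniform law. Hence these bounds also hold for denser subsets, including $T$ itself, and they survive when $s$ is extended to more attributes.

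For $I\subseteq I'$, we also set

$$\Delta(I,I')=\mathbb E\ \mathrm{TV}\big(\mathrm{law}(f\mid x_{-I}),\ \mathrm{law}(f\mid x_{-I'})\big).$$

By convexity, $\Delta(T,T\cup\{i\})$ cannot increase when attributes other than $i$ are added to $T$.

We need one analytic tool, the general hypercontractivity theorem [O'Donnell, 2014, Chapter 10]. On a product space whose factors have atoms of mass at least $\alpha$, the noise operator satisfies $\|\mathrm T_\rho h\|_2\le\|h\|_{r/(r-1)}$ whenever $r>2$ and $0\le\rho\le(r-1)^{-1/2}\alpha^{1/2-1/r}$. Take $\rho=1/\sqrt2$ and $r$ close enough to $2$. We get $\kappa=\kappa(\alpha)>0$ such that, for every small cut $I$ and every $Z\subseteq X$,

$$\mathbb E_{I,y}\Big[\Pr_z\big((y,z)\in Z\big)^2\Big]\le\|\mathrm T_\rho\mathbf 1_Z\|_2^2\le P(Z)^{1+\kappa}.\tag{2}$$

The first inequality holds because the left side gives the orthogonal component indexed by $S$ the weight $\prod_{i\in S}p_i\le2^{-|S|}$.

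### 4.2 A Gap in the Quality of Approximation

A mixing sum that explains $f$ moderately well must explain it very well.

**Property 3** *There are $d_0>0$ and $C_0\ge1$, depending only on $\alpha$, such that the following holds whenever $D(s)\le d_0$. If $s$ is $\tau$-mixing, then $D(s)\le C_0(\varepsilon+\tau)$. If $s$ is strongly mixing, then $D(s)\le C_0\varepsilon$.*

**Proof:** Write $D=D(s)$, and let $Z$ be the set, of measure $D$, on which an optimal predictor fails. Let $I\subseteq T$ have density $1/n$. Take $y,z,z'$ as in Property 2, and let $\tilde y$ be a conditionally independent copy of $y$ given $s_I$.

Suppose that $f(y,z')\ne f(\tilde y,z')$. These two items receive the same prediction, so one of them lies in $Z$. Unless $\pi$ fails at $y$ or $\tilde y$, we also have $f(y,z)\ne f(\tilde y,z)$, and one of those items lies in $Z$ as well. Put $\zeta(y)=\Pr_z((y,z)\in Z)$. As $z,z'$ are independent, both memberships occur with probability at most $\mathbb E(\zeta(y)+\zeta(\tilde y))^2\le4\,\mathbb E\zeta(y)^2$. By (1) and (2),

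$$\mathbb E_I\ e(f\mid s_I,x_{-I})\le2n\varepsilon+4D^{1+\kappa}.\tag{3}$$

Now assign the elements of $T$ independently and uniformly to blocks $B_1,\dots,B_{2n}$. For $j<2n$, let $I_j=B_j\cup B_{j+1}$ and $e_j=e(f\mid s_{I_j},x_{-I_j})$. The mean of each $e_j$ is bounded by (3).

Fix the blocks, and suppose first that all block sums are exactly uniform. Starting from $x$, resample $x_{I_j}$ conditionally on $s_{I_j}$, for $j=1,\dots,2n-1$ in turn. Step $j$ preserves the law of the item and changes its label with probability at most $2e_j$. Since the law of $s_{B_{j+1}}$ is uniform, it gives block $B_j$ a value with its unconditional law, independently of the past. The last block is drawn conditionally on the total sum. The final item is thus a conditionally independent copy of $x$ given $(s,x_{-T})$, and (1) yields

$$D\le2\sum_je_j.\tag{4}$$

In general, reweight each block so that its sum is uniform, keeping its conditional law given the sum. If a value of the sum is not attained, first adjoin a point of probability zero with that sum, and extend $f$ arbitrarily. Then (4) holds for the reweighted law. This law is within $\sum_j\tau_j$ of $P$, where $\tau_j$ is the distance of $s_{B_j}$ from uniform. So under $P$ we have $D\le2\sum_je_j+4n\sum_j\tau_j$. Averaging over the blocks gives

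$$D=O(\varepsilon+\tau+D^{1+\kappa}).$$

If $s$ is strongly mixing, then with probability at least $1/2$ the two laws are within a factor $4^n$ of each other. In that event $D\le2\cdot16^n\sum_je_j$, and hence $D=O(\varepsilon+D^{1+\kappa})$. In both cases, the term $D^{1+\kappa}$ is absorbed by the left side when $d_0$ is small. □

### 4.3 Extending a Sum

**Property 4** *Let $s$ be a $\delta$-mixing sum on $T$, and let $i\notin T$. Suppose that $\varepsilon$, $D^*(s)$ and $\Delta(T,T\cup\{i\})$ are at most $\delta$. Then there is $g_i:X_i\to G$ such that the sum $s^+=s+g_i(x_i)$ on $T\cup\{i\}$ satisfies $D(s^+)=O(\delta)$.*

**Proof:** Let $w$ denote the attributes outside $T\cup\{i\}$, and let $\psi_{x_i,w}$ be the injections on $G$ that attain $D^*(s)$. Fix $v\in X_i$. Conditioning on a value of $x_i$ multiplies errors by at most $1/\alpha$.

On average over $w$, the law of $f$ given $(v,w)$ is within $O(\delta)$ of the uniform law on $\psi_{v,w}(G)$. The same holds for $(0,w)$, and the two conditional laws are within $O(\delta)$ of each other. So, for uniform $\sigma\in G$, the equation

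$$\psi_{v,w}(\sigma)=\psi_{0,w}(\sigma+\theta_w(\sigma))$$

defines $\theta_w(\sigma)$ except with probability $O(\delta)$. The map $\sigma\mapsto\sigma+\theta_w(\sigma)$ is injective on its domain. We show that $\theta$ is almost constant.

Apply Property 2 to a subset $I$ of $T\cup\{i\}$ of density $1/n$, and condition on $i\in I$. The contexts $z,z'$ determine values $w,w'$ and partial sums $t,t'$ over $T\setminus I$. For $u\in\{0,v\}$, we get

$$\psi_{u,w'}(\sigma+t')=\pi\big(\psi_{u,w}(\sigma+t)\big)\tag{5}$$

except with probability $O(\delta)$, where $\sigma=s_{I\cap T}$. By mixing, we may take $\sigma$ uniform and independent of $(I,z,z')$.

Put $\tilde\sigma=\sigma+\theta_w(\sigma+t)$. As $\sigma\mapsto\tilde\sigma$ is injective, (5) also holds at $\tilde\sigma$ except with probability $O(\delta)$. Therefore, with probability $1-O(\delta)$,

$$\psi_{v,w'}(\sigma+t')=\pi\big(\psi_{v,w}(\sigma+t)\big)=\pi\big(\psi_{0,w}(\tilde\sigma+t)\big)=\psi_{0,w'}(\tilde\sigma+t').$$

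This says that $\theta_{w'}(\sigma+t')=\theta_w(\sigma+t)$. By mixing again, we may take $t'$ uniform, which makes the two sides independent copies of $\theta_w(\sigma)$. By (1), $\theta_w(\sigma)$ equals a constant $g_i(v)$ with probability $1-O(\delta)$. Doing this for every $v$ gives $f=\psi_{0,w}(s+g_i(x_i))$ with probability $1-O(\delta)$. □

Each extension loses a constant factor, and Property 3 recovers it.

**Proposition 1** *Let $\delta$ be small enough in terms of $\alpha$, and let $\varepsilon\le\delta$. Let $s^0$ be a $\delta$-mixing sum on $T_0$ with $D^*(s^0)\le\delta$. Let $U$ be disjoint from $T_0$, with $\Delta(T_0,T_0\cup\{i\})\le\delta$ for all $i\in U$. Then $s^0$ extends to a sum $s$ on $T_0\cup U$ with $D^*(s)=O(\delta)$.*

**Proof:** We first check that every extension $s$ of $s^0$, on a set $T$, satisfies

$$D^*(s)\le2D(s)+3\delta.\tag{6}$$

Let $\psi$ attain $D(s)$ and let $\psi^0$ attain $D^*(s^0)$. They agree except with probability $D(s)+\delta$. Given $x_{-T_0}$, the sum $s$ is a translate of $s^0$, whose law is within $\delta$ of uniform. As $\psi^0$ is injective, the image of $\psi(\cdot,x_{-T})$ has mean size at least $(1-D(s)-2\delta)|G|$. Keep one preimage of each label in this image, and give fresh labels to the other elements of $G$. This costs at most $D(s)+3\delta$, which proves (6).

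Now add the attributes of $U$ one at a time, maintaining $D(s)\le2C_0\delta$. By (6) and Property 4, the next extension has $D(s^+)=O(\delta)$, with a constant that does not depend on the step. For small $\delta$ this is at most $d_0$, so Property 3 gives $D(s^+)\le2C_0\delta$. A last use of (6) concludes. □

### 4.4 When the Group Is Known

The next property is the diamond test over an arbitrary finite abelian group. For the two-element group and uniform attributes, it is due to [Westover *et al.*, 2024].

**Property 5** *Let $F:X_T\to G$. Draw $I\subseteq T$ of density $1/2$, and independent $x,y\in X_I$ and $z,z'\in X_{T\setminus I}$. If*

$$F(y,z')-F(y,z)=F(x,z')-F(x,z)\tag{7}$$

*fails with probability at most $\eta$, then $F$ is $O(\eta)$-close to a sum plus a constant.*

**Proof:** We may assume that $\eta$ is small. Fix $i\in T$ and $v\in X_i$, and let $\partial(u)=F(u,v)-F(u,0)$ for $u\in X_{T\setminus\{i\}}$. Condition on $i\notin I$, and subtract the instances of (7) with $(z_i,z'_i)=(0,v)$ and $(0,0)$. This shows that resampling a uniformly random set of attributes changes $\partial$ with probability $O(\eta)$. Resampling that set and then its complement produces an independent item. So $\partial$ is $O(\eta)$-close to a constant $g_i(v)$.

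Let $F^0=F-\sum_ig_i(x_i)$. Resampling one attribute changes $F^0$ with probability $O(\eta)$, and $F^0$ still satisfies (7) with the same probability. The proportion $(x,z):(x,z')::(y,z):(y,z')$ has an $(\alpha^2/2)$-admissible law, for which $\mathrm{err}(F^0)\le\eta$. Hence Property 3 applies to $F^0$ and to sums in the trivial group, which are strongly mixing.

Let $D_j$ be the error of predicting $F^0$ without its first $j$ attributes. Then $D_0=0$, and (1) gives $D_j\le2D_{j-1}+O(\eta)$. By induction, Property 3 keeps every $D_j$ below $C_0\eta$. For $j=|T|$, this says that $F^0$ is $O(\eta)$-close to a constant. □

## 5 Recovering the Group

In this section, $o(1)$ denotes a quantity tending to $0$ with a parameter $\eta$, uniformly in $m$, $k$ and all the functions and maps involved. *Almost always* means with probability $1-o(1)$.

### 5.1 From Commuting Maps to a Group

Let $\mu$ be a law on $L$, and let $l\sim\mu$. We write $\varphi l$ for $\varphi(l)$, and $\varphi_*\mu$ for the image of $\mu$ under $\varphi$.

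**Definition 5** *A random map $\gamma:L\to L$, independent of $l$, is $\eta$-regular if*

1. *$\mathbb E_\gamma\,\mathrm{TV}(\gamma_*\mu,\mu)\le\eta$;*
2. *$\mathbb E_l\,\mathrm{TV}(\mathrm{law}(\gamma l\mid l),\mu)\le\eta$;*
3. *$\gamma$ can be coupled with a copy $\bar\gamma$, independently of $l$, so that $\Pr(\gamma\bar\gamma l\ne l)\le\eta$.*

**Proposition 2** *Let $\beta,\gamma_1,\gamma_2$ be independent $\eta$-regular maps, any two of which commute at $l$ with probability at least $1-\eta$. For $\varphi:L\to L$, put*

$$\omega(\varphi)=\Pr(\varphi\beta l\ne\beta\varphi l)+\mathrm{TV}(\varphi_*\mu,\mu).$$

*There are a finite abelian group $G$ and a map $\lambda:L\to G$ such that $\lambda_*\mu$ is within $o(1)$ of uniform, $e(l\mid\lambda(l))=o(1)$, and for every $\varphi$ there is $g\in G$ with*

$$\Pr\big(\lambda(\varphi l)\ne\lambda(l)+g\big)\le2\omega(\varphi)+o(1).$$

**Proof:** Let $\rho(\varphi,\varphi')=\Pr(\varphi l\ne\varphi'l)$. Directly from the definitions,

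$$\begin{gathered}\rho(\chi\varphi,\chi\varphi')\le\rho(\varphi,\varphi'),\qquad|\rho(\varphi\chi,\varphi'\chi)-\rho(\varphi,\varphi')|\le\omega(\chi),\\ \omega(\varphi\chi)\le\omega(\varphi)+2\omega(\chi).\end{gathered}\tag{8}$$

*Rigidity.* For a fixed label $l$, let $\omega(\varphi,l)=\Pr_\beta(\varphi\beta l\ne\beta\varphi l)$ and $u(l)=\mathrm{TV}(\mathrm{law}(\beta l),\mu)$. If $\varphi l=\varphi'l$, then comparing the two maps at $\beta l$ gives

$$\rho(\varphi,\varphi')\le\omega(\varphi,l)+\omega(\varphi',l)+u(l).\tag{9}$$

Integrating over the set where the maps agree, we get

$$\rho(\varphi,\varphi')\big(1-\rho(\varphi,\varphi')\big)\le\omega(\varphi)+\omega(\varphi')+\eta.\tag{10}$$

*Correction.* Call a label $l_0$ *typical* if $u(l_0)$, $\mathrm{TV}(\mathrm{law}(\gamma_jl_0),\mu)$ and $\mathbb E\,\omega(\gamma_j,l_0)$ are at most $\sqrt\eta$ for $j=1,2$. By Markov's inequality, the other labels have measure $o(1)$.

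Fix a typical $l_0$, let $\gamma$ be $\gamma_1$ or $\gamma_2$, and let $\varphi$ be any map. We can couple $\gamma$ with a copy $\gamma'$ so that

$$\Pr(\varphi\gamma l_0\ne\gamma'l_0)\le\mathrm{TV}(\varphi_*\mu,\mu)+o(1).\tag{11}$$

Moreover, $\omega(\varphi\gamma,l_0)\le\omega(\gamma,l_0)+\omega(\varphi,\gamma l_0)$, and the right side has mean at most $\Pr(\varphi\beta l\ne\beta\varphi l)+o(1)$. So (9) gives

$$\mathbb E\,\rho(\varphi\gamma,\gamma')\le\omega(\varphi)+o(1).\tag{12}$$

Composing on the right with $\bar\gamma$ and using (8), we obtain $\mathbb E\,\rho(\varphi,\gamma'\bar\gamma)\le\omega(\varphi)+o(1)$ and $\mathbb E\,\omega(\gamma'\bar\gamma)\le6\eta$. Call a map *fine* if its value of $\omega$ is at most $\sqrt\eta$. By Markov's inequality,

$$\text{every }\varphi\text{ is within }2\omega(\varphi)+o(1)\text{ of a fine map.}\tag{13}$$

*The group.* By (10), two fine maps are at distance $o(1)$ or $1-o(1)$. For small $\eta$, being at distance less than $1/2$ is therefore an equivalence relation on fine maps. Let $G$ be the finite set of classes $[\varphi]$.

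By (8) and (13), the composite of two fine maps is within $o(1)$ of a fine map, whose class depends only on the two given classes. This makes $G$ a monoid. The second inequality of (8) shows that it is right cancellative, so it is a group.

The map $\gamma$ is almost always fine; let $[\gamma]$ be the identity when it is not. For fine $\varphi$, (12) gives $[\varphi][\gamma]=[\gamma']$ almost always. So the law of $[\gamma]$ is within $o(1)$ of each of its left translates. It is then within $o(1)$ of their average, which is the uniform law.

Now $[\gamma_1]$ and $[\gamma_2]$ are independent, nearly uniform, and commute almost always. Two independent uniform elements of a nonabelian finite group commute with probability at most $5/8$ [Gustafson, 1973]. Hence $G$ is abelian, and we write it additively.

*The map $\lambda$.* Choose a representative $\varphi_g$ of each class $g$. Since $\mathbb E\,\rho(\gamma,\varphi_{[\gamma]})=o(1)$, and $G$ does not depend on $l_0$, we can now choose a typical $l_0$ for which $\gamma l_0=\varphi_{[\gamma]}l_0$ almost always.

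By (9), two copies of $\gamma$ that are conditionally independent given $\gamma l_0$ almost always have the same class. By (1), there is $\lambda$ with $[\gamma]=\lambda(\gamma l_0)$ almost always. The law of $\gamma l_0$ is within $o(1)$ of $\mu$. So $\lambda_*\mu$ is nearly uniform, and $l=\varphi_{\lambda(l)}l_0$ almost always. Finally, for fine $\varphi$, the coupling (11) gives, almost always,

$$\lambda(\varphi\gamma l_0)=\lambda(\gamma'l_0)=[\gamma']=[\varphi]+\lambda(\gamma l_0).$$

This proves the last claim for fine maps, and (13) extends it to all maps. □

### 5.2 Finding a First Sum

We obtain three commuting maps by changing three disjoint blocks of attributes. To make them regular, we choose the blocks at a scale where the entropy of the label grows very slowly.

**Proposition 3** *For every $\delta>0$ there are $\eta>0$ and $K$, depending only on $\alpha$ and $\delta$, with the following property. If $\varepsilon\le\eta$, there are disjoint sets $T,J$ and a $\delta$-mixing sum $s$ on $T$ such that*

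$$|J|\le k^K,\qquad D^*(s)\le\delta,\qquad\Delta(T,T\cup\{i\})\le\delta\ \text{ for all }i\notin T\cup J.$$

**Proof:** Here $o(1)$ may also depend on the fixed $\alpha$ and $\delta$.

*The scale.* Let $h(I)=H(f\mid x_{-I})$ be the conditional entropy, which is nondecreasing in $I$ and lies in $[0,\ln k]$. Pinsker's inequality gives

$$2\Delta(I,I')^2\le h(I')-h(I)\qquad\text{for }I\subseteq I'.\tag{14}$$

Let $\bar h(p)$ be the mean of $h$ over sets of density $p$. Among the values $r=(6n)^{-j}/n$, for $1\le j\le\lfloor\ln k/\eta\rfloor+1$, one satisfies $\bar h(6nr)-\bar h(r)\le\eta$. Note that $1/r\le k^K$ for some $K=K(\alpha,\eta)$. By the mean value theorem, some $p\in[2nr,4nr]$ has $\bar h'(p)\le\eta/r$. Also, $p\le1/n$.

Independently for each attribute, put it in $W_0$, $W_1$ or $W_2$ with probability $p/2$ each, and in none of them otherwise. Let $T=W_1\cup W_2$ and $A=W_0\cup T$. Let $B\subseteq T$ have density $1/(2n)$. As subsets of $[m]$, all these sets have densities in $[r,6nr]$. So (14) gives

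$$\mathbb E\,\Delta(W_j,A)=o(1)\quad(j=0,1,2),\qquad\mathbb E\,\Delta(B,A)=o(1).\tag{15}$$

Let $J$ be the set of $i\notin T$ with $\Delta(T,T\cup\{i\})>\delta$. Differentiating $\bar h$ and using (14),

$$\bar h'(p)=\sum_i\mathbb E\big[h(T\cup\{i\})-h(T\setminus\{i\})\big]\ge2\delta^2\,\mathbb E|J|.$$

Hence $|J|\le1/r$ almost always.

*The three maps.* Let $w=x_{-A}$, let $F=f(\cdot,w)$, and let $\mu$ be the law of $F$ on $X_A$. The following estimates hold on average over the blocks and $w$.

For a block $W=W_j$ and $z,z'\in X_W$, let $\gamma_{z,z'}$ be a best predictor of $F(y,z')$ from $F(y,z)$, where $y\in X_{A\setminus W}$. Its error is at most $2n\varepsilon$. Indeed, $A\setminus W$ is a small cut, and Property 2 lets us pass from the context $(z,w)$ to an independent context, and from there to $(z',w)$. With random $z,z'$, the blocks $W_0,W_1,W_2$ thus give independent random maps $\beta,\gamma_1,\gamma_2$.

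By (15), the law of $F$ given the values of any two blocks is within $o(1)$ of $\mu$. In particular, $F(y,z)$ can replace an independent $l\sim\mu$, at cost $o(1)$, in statements about $\gamma=\gamma_{z,z'}$. The same is true of $F(y,z')$. This gives the hypotheses of Proposition 2 with errors $o(1)$:

- $\gamma$ almost always sends $F(y,z)$ to $F(y,z')$. Given $z,z'$, both have laws close to $\mu$. So $\gamma_*\mu$ is close to $\mu$.
- The law of $(l,\gamma l)$ is close to that of $(F(y,z),F(y,z'))$. Given $y$, the latter variables are independent with laws close to $\mu$. So this law is close to $\mu\otimes\mu$.
- The copy $\bar\gamma=\gamma_{z',z}$ satisfies $\gamma\bar\gamma l=l$ almost always.
- Changing two blocks in either order leads to the same item, and the initial label is nearly independent of both changes. So any two of the maps commute almost always.

By Markov's inequality, we can fix $T,W_0,w$ such that $|J|\le1/r$ and all these estimates, including (15), remain $o(1)$ on average over $B$ and the split $(W_1,W_2)$ of $T$. By Property 2 for the cut $T$, used in both directions, we can also require:

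(∗) For random $u\in X_{W_0}$ and a random context $z''\in X_{-T}$, the labels $F(u,x_T)$ and $f(x_T,z'')$ predict each other, given $u$ and $z''$, with error $o(1)$.

*The sum.* Apply Proposition 2 to one split for which all errors are $o(1)$, and obtain $G$ and $\lambda$. Neither $\mu$ nor $\beta$ depends on the split, so neither does $\omega$. For a *random* split we have $\mathbb E\,\omega(\gamma_1)=o(1)$. Consequently, for $y\in X_{W_2}$ and $z,z'\in X_{W_1}$, the difference

$$\lambda F(u,y,z')-\lambda F(u,y,z)$$

almost always equals an element of $G$ determined by $(W_1,z,z')$.

By Markov's inequality, we can fix $u$ so that (∗) and the following statements hold with errors $o(1)$:

1. The function $\lambda F(u,\cdot)$ satisfies (7).
2. $F(u,\cdot)$ is predicted by $\lambda F(u,\cdot)$.
3. The law of $\lambda F(u,\cdot)$ given $(B,x_{T\setminus B})$ is uniform.

The first statement follows from the previous paragraph, since $W_2$ has density $1/2$ in $T$. The second comes from Proposition 2, and the third from Proposition 2 and (15).

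By statement 1 and Property 5, $\lambda F(u,\cdot)$ is $o(1)$-close to a sum $s$ on $T$ plus a constant. By statement 3, $s$ is $o(1)$-mixing. By statement 2 and (∗), $s$ and $f$ predict each other given $x_{-T}$, with error $o(1)$. Let $\psi$ and $\psi'$ be these two predictors. The map $\psi$ is injective on $\{\sigma:\psi'\psi\sigma=\sigma\}$, and giving fresh labels to the other elements of $G$ shows that $D^*(s)=o(1)$. It remains to take $\eta$ small enough. □

## 6 Approximately Additive Functions

### 6.1 Small Error Forces a Sum

**Proposition 4 (Main result)** *For every $\alpha$ there is a constant $C$ such that the following holds for all $m$, all $k\ge2$, every $\alpha$-admissible law and every $f:X\to L$ with $|L|=k$. There are a set $J$ of at most $k^C$ attributes, an abelian group $G$ of order at most $2k$, maps $g_i:X_i\to G$ for $i\notin J$, and a map $\psi$ on $G\times X_J$, injective in its first argument and possibly using fresh labels, such that*

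$$\Pr\Big(f(x)\ne\psi\Big(\sum_{i\notin J}g_i(x_i),\ x_J\Big)\Big)\le C\,\mathrm{err}(f).$$

**Proof:** Fix $\delta$ small in terms of $\alpha$, and take $\eta\le\delta$ from Proposition 3. If $\varepsilon>\eta$, the statement is trivial for $C\ge1/\eta$. Assume $\varepsilon\le\eta$.

*Step 1: a rough approximation.* Propositions 3 and 1 give a set $J$ of size $k^{O(1)}$ and a $\delta$-mixing sum $s$ on $T=[m]\setminus J$ with $D^*(s)=O(\delta)$. An injection sends at most $k$ elements of $G$ into $L$, so $1-D^*(s)\le k/|G|+\delta$. Thus $|G|\le2k$. By translating, we may assume $g_i(0)=0$ for all $i$.

*Step 2: strong mixing.* Choose $N=O(k^2\ln k)$ such that

$$(2k)^3\Big(1-\frac{\alpha^2}{nk^2}\Big)^N\le\min\Big(\delta,\frac1{8n}\Big).\tag{16}$$

Suppose that, for some nontrivial character $\chi$ of $G$, fewer than $N$ of the functions $\chi\circ g_i$ are nonconstant. Move the corresponding attributes to $J$, and replace $G$ by $\ker\chi$, which contains the values of the remaining $g_i$. Given the new $x_J$, the old sum is a translate of the new one, so $D^*$ does not increase. This can happen at most $\log_2(2k)$ times, so $|J|$ remains $k^{O(1)}$.

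Distinct values of a character are at distance at least $4/|G|\ge2/k$. Let $\xi$ be a nonconstant random variable with such values, each taken with probability at least $\alpha$, and let $\xi'$ be an independent copy. Then

$$|\mathbb E\xi|^2=1-\tfrac12\mathbb E|\xi-\xi'|^2\le1-4\alpha^2/k^2.\tag{17}$$

After the moves, every nontrivial $\chi$ is nonconstant on at least $N$ attributes. For $B\subseteq T$ of density $1/(2n)$, it follows that $\mathbb E_B|\mathbb E\chi(s_B)|\le(1-\alpha^2/(nk^2))^N$. By (16), Fourier inversion and Markov's inequality, $s$ is both $\delta$-mixing and strongly mixing.

*Step 3: the linear bound.* We have $D(s)\le D^*(s)=O(\delta)$, which is at most $d_0$. Property 3 now gives $D(s)=O(\varepsilon)$. Let the maps $\psi_w:G\to L$, where $w=x_J$, attain $D(s)$. It remains to make them injective at cost $O(\varepsilon)$.

The law of $s$ is within a factor $2$ of uniform. So, for uniform $\sigma$, the value $\psi_w(\sigma)$ agrees with that of the injection attaining $D^*(s)$, except with probability $O(\delta)$. Hence, for each fixed $g\ne0$,

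$$\Pr_{\sigma,w}\big(\psi_w(\sigma)=\psi_w(\sigma+g)\big)=O(\delta)\le\tfrac12.\tag{18}$$

By strong mixing, we can fix $I\subseteq T$ for which the error in Property 2 is $O(\varepsilon)$, and the laws of $s_I$ and $s_{T\setminus I}$ are within a factor $2$ of uniform. Replacing these laws by the uniform one costs a constant factor. Therefore

$$e\big(\psi_{w'}(\sigma+t')\ \big|\ \psi_w(\sigma+t),t,t',w,w'\big)=O(\varepsilon),$$

where $\sigma,t,t'$ are uniform in $G$ and $\sigma,t,t',w,w'$ are independent.

Let $\tilde\sigma$ be a conditionally independent copy of $\sigma$ given the same data. By (1), $\psi_{w'}(\sigma+t')\ne\psi_{w'}(\tilde\sigma+t')$ with probability $O(\varepsilon)$. But $(\sigma,\tilde\sigma)$ is independent of $(t',w')$, so by (18) this probability is at least $\frac12\Pr(\sigma\ne\tilde\sigma)$. Thus

$$\mathbb E_w\Big[1-\frac{|\psi_w(G)|}{|G|}\Big]=\Pr(\sigma\ne\tilde\sigma)=O(\varepsilon).$$

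Keeping one preimage of each label and using fresh labels elsewhere gives $D^*(s)=O(\varepsilon)$. □

By Property 1, the bound also holds with the error of any total rule in place of $\mathrm{err}(f)$, or with that of the nominal rule on the solvable proportions described there.

### 6.2 Only the Parallelogram Rule Works

When information about the label is spread over many attributes, the core disappears and the rule is determined too. We enlarge $C$ if necessary.

**Proposition 5** *Suppose that $\mathbb E\,\mathrm{TV}(\mathrm{law}(f\mid x_J),\mathrm{law}(f))\le1/C$ for every set $J$ of at most $k^C$ attributes. Then there are a sum $s$ on $[m]$, in a finite abelian group $G$, and an injection $\psi$ on $G$ such that*

$$\tfrac12\,\mathrm{err}(f)\le\mathrm{dist}(f,\psi\circ s)\le C\,\mathrm{err}(f).$$

*Moreover, if a total rule $\Phi$ errs with probability $\varepsilon_\Phi$, then*

$$\Phi\big(\psi(\sigma_1),\psi(\sigma_2),\psi(\sigma_3)\big)=\psi(\sigma_2+\sigma_3-\sigma_1)$$

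*for all but a fraction $C\varepsilon_\Phi$ of the triples in $G^3$.*

**Proof:** A proportion satisfies $s(d)=s(b)+s(c)-s(a)$. So $\psi\circ s$ is AP, and Property 1 gives the lower bound.

For the rest, we may assume $\varepsilon$ so small that the sum obtained in Proposition 4 has $D^*(s)\le\delta$. The hypothesis gives $\Delta(T,T\cup\{i\})\le2/C\le\delta$ for all $i\in J$. Proposition 1 extends $s$ to $[m]$, with $D^*(s)=O(\delta)$. The extension is still strongly mixing, so Step 3 gives $D^*(s)=O(\varepsilon)$.

The identity for $\Phi$ now holds at $(s(a),s(b),s(c))$ except with probability $O(\varepsilon_\Phi)$, where triples involving a fresh label count as failures. It suffices to show that the law of this triple is within a factor $2$ of uniform.

Let $(\chi_1,\chi_2,\chi_3)$ be a nontrivial character of $G^3$, and consider

$$\xi_i=\chi_1(g_i(a_i))\,\chi_2(g_i(b_i))\,\chi_3(g_i(c_i)).$$

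If $\chi_2$ is nontrivial, varying $v$ in the pattern $(u,v,u,v)$ shows that $\xi_i$ is nonconstant for at least $N$ attributes. If $\chi_3$ is nontrivial, use $(u,u,v,v)$ instead. If both are trivial, then $\chi_1$ is not, and the same conclusion holds. The bounds (17) and (16), with Fourier inversion, complete the proof. □

Without any hypothesis on the attributes, we get a converse to the $4\varepsilon$ bound for each fixed number of labels.

**Proposition 6** *There is a constant $C_k$, depending only on $\alpha$ and $k$, such that*

$$\tfrac12\,\mathrm{err}(f)\le\min_{g\text{ AP}}\mathrm{dist}(f,g)\le C_k\,\mathrm{err}(f).$$

**Proof:** The lower bound is in Property 1. For the upper bound, we may assume $\varepsilon$ small in terms of $\alpha$ and $k$. Let $g=\psi_{x_J}(s)$ be the $L$-valued approximation of Step 3. Both $\mathrm{dist}(f,g)$ and $\mathrm{err}(g)$ are $O(\varepsilon)$.

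If $g$ is not AP, there are a set $I_0$, values $y_1,y_2\in X_{I_0}$ and contexts $z_0,z_0'$ with

$$g(y_1,z_0)=g(y_2,z_0),\qquad g(y_1,z'_0)\ne g(y_2,z'_0).$$

These labels depend only on the restrictions of $y_1,y_2,z_0,z'_0$ to $J$ and on their four partial sums.

Let $I\subseteq[m]$ have density $1/n$. With probability at least $n^{-|J|}/2$, it agrees with $I_0$ on $J$, and the sums on both of its sides have laws within a factor $2$ of uniform. In that event, the restrictions and sums of $z_0,z'_0$ recur with probability bounded below in terms of $\alpha$ and $k$. So do those of each of $y_1,y_2$. Every map $\pi$ fails on one of the latter two. By Property 2, $\mathrm{err}(g)$ is bounded below in terms of $\alpha$ and $k$, which is impossible for small $\varepsilon$. □

### 6.3 The Core Cannot Be Small

The core in Proposition 4 must be allowed to grow at least quadratically in $k$, and the constant in Proposition 6 must depend on $k$. So the uniform bound of Proposition 4 cannot come from closeness to an AP function.

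**Proposition 7** *Consider Boolean attributes and the uniform law on proportions. For every $M>0$, there are functions $f_m$ with $k=\Theta(\sqrt m)$ labels that have the following property. If $g_m$ is AP, or has the form given in Proposition 4 with $|J|=o(k^2)$ as $m\to\infty$, then $\mathrm{dist}(f_m,g_m)>M\,\mathrm{err}(f_m)$ for all large $m$.*

**Proof:** Code the attributes by $\pm1$, and let $t(x)=m^{-1/2}\sum_ix_i$. For a large fixed $R$, define

$$f_m=\begin{cases}t&\text{if }|t|<R,\\ |t|&\text{if }R\le|t|<2R,\\ \infty&\text{otherwise.}\end{cases}$$

Let $Y,Y'$ be standard Gaussian variables with correlation $1/3$, and let $p_R=\Pr(R\le|Y|<2R)$.

Since $t(d)=t(b)+t(c)-t(a)$, a predictor only needs to recover $t(c)$. When the label hides its sign, guess the sign of $t(a)$. The pair $(t(c),t(a))$ converges in law to $(Y,Y')$, so

$$\limsup_m\mathrm{err}(f_m)\le\Pr(|Y|\ge2R)+\Pr(|Y|\ge R,\ YY'<0).$$

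The right side is $o(p_R)$ as $R\to\infty$. Fix $R$ so that it is less than $p_R/(8M)$.

Take $J=\emptyset$ if $g_m$ is AP, and pick $i\notin J$. Draw values $z$ for $J\cup\{i\}$, and obtain $z'$ by flipping attribute $i$. Draw values $y$ for the other attributes, and let $\tilde y$ be a conditionally independent copy of $y$ given $z$ and $f_m(y,z)$. The four items $(y,z),(\tilde y,z),(y,z'),(\tilde y,z')$ are each uniform. If $f_m$ and $g_m$ agree on all of them, then $f_m(y,z')=f_m(\tilde y,z')$.

As $|J|=o(m)$, the contribution of $z$ to $t$ tends to $0$ in probability. By the local limit theorem for the binomial law, opposite values of $t$ in $[-2R,2R]$ are then asymptotically equally likely given $z$. So, with probability tending to $p_R/2$, the numbers $t(y,z)$ and $t(\tilde y,z)$ are opposite and have modulus in $[R,2R)$. Flipping attribute $i$ shifts both by the same amount, which separates their labels. A union bound over the four items gives $\liminf_m\mathrm{dist}(f_m,g_m)\ge p_R/8$. □

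## 7 Conclusion

Affine functions were first singled out by two particular Boolean models of analogy. Our results show that their role does not depend on these models, on the number of classes, or on the absence of errors. Whenever single analogies are reliable, the labels come from addition in an abelian group, apart from a polynomial number of attributes. When no small set of attributes is informative, every accurate rule is essentially the parallelogram rule.

We have not optimized the constants, and the main result has content only when the number of attributes exceeds a power of the number of labels. The best exponent is at least $2$, and its value remains open. The independence of the attributes is also used throughout.

Finally, our results concern the reliability of one analogy. A vote among many analogies, as in [Bayoudh *et al.*, 2007], can succeed even if each of them is often wrong. By Proposition 4, this must be what happens whenever a vote over admissibly drawn proportions succeeds on a function far from the additive ones. A structure theorem for that regime, uniform in the number of labels, remains to be found.
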